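# On the Convex Hull of End-to-End Delay Constraints in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the M/M/1 model, the delay of a link is the reciprocal of its headroom, that is, of its capacity minus its load. We study the non-convex set of headroom vectors under which every commodity has a path meeting its own delay bound. For undirected networks in which all paths are allowed, we prove that jointly convexifying the delay terms of each link describes the closed convex hull of this set up to an absolute constant factor. So does a linear program of polynomial size. Convexifying the terms one at a time, without a priori bounds on the headroom, loses a factor $\Theta(\log n)$ in the worst case on $n$ vertices.

For these networks, the proof gives a deterministic constant-factor approximation for buying headroom at minimum cost. It allows arbitrary positive linear prices and individual delay bounds, and violates no bound. Earlier results give $O(\log^2|K|)$ for $|K|$ commodities. With directed links or prescribed paths, no constant factor is possible unless P = NP.

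When the capacity occupied by the traffic is also paid for, we obtain a ratio $O(\log n/\log\log n)$ if the prices are equal or form a metric on a complete graph. The ratio is constant for planar graphs with equal prices and for metrics of bounded doubling dimension.

## 1 Introduction

An operator that guarantees end-to-end delays cannot fill its links. Some capacity must stay idle, and one idle unit benefits every commodity crossing the link. Deciding where to keep this headroom is therefore coupled with the routing, and the coupling is not convex.

We represent the network by a connected simple undirected graph $G=(V,E)$ with $n$ vertices and $m$ links. Each commodity $k\in K$ has distinct terminals $s^k,t^k$, a volume $b^k>0$ and a delay bound $d^k>0$. It may use any $s^k$–$t^k$ path. A link $e$ with capacity $c_e$ and load $y_e$ has *headroom* $h_e=c_e-y_e\ge0$ and delay $1/h_e$, where $1/0=\infty$. Every path that carries commodity $k$ must have delay at most $d^k$.

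These are the conditional constraints of the Delay-Constrained Maximum Concurrent Flow (DCMCF) problem of Ben-Ameur, Beraud-Sudreau, Kerivin and Martin [4], stated here for undirected links. As soon as every commodity sends some flow, they force the headroom to lie in

$$\mathcal H=\Big\{h\in\mathbb R_+^E:\ \text{each }k\in K\text{ has an }s^k\text{–}t^k\text{ path }p\text{ with }\sum_{e\in p}\frac1{h_e}\le d^k\Big\}.$$

The strongest convex condition on the headroom that follows from this requirement is $h\in\operatorname{conv}\mathcal H$. We ask how closely a tractable relaxation can approach it.

Given prices $w_e>0$ per unit of capacity, the corresponding optimization problem is the *Delay-Constrained Headroom* problem:

$$\text{DCH:}\qquad \min\{w\cdot h:\ h\in\mathcal H\}.$$

We also consider the *Delay-Constrained Capacity Assignment* problem (DCCA). It asks for capacities $c$ of minimum cost $w\cdot c$, together with a routing of all volumes, possibly split, that satisfies the delay constraints.

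Let $\mathcal X^k$ be the set of vectors $x\in[0,1]^E$ that, viewed as capacities, support a unit flow from $s^k$ to $t^k$. Then $h\ge0$ lies in $\mathcal H$ if and only if there are vectors $x^k$ and $\delta^k\ge0$ with

$$x^k\in\mathcal X^k,\qquad \sum_{e\in E}\delta^k_e\le d^k\qquad\forall k\in K,\tag{1}$$

$$x^k_e\le h_e\,\delta^k_e\qquad\forall k\in K,\ e\in E.\tag{2}$$

Indeed, a feasible path gives such vectors. Conversely, under (1) and (2), the paths of the unit flow have average delay at most $d^k$. All the non-convexity is in (2).

Algorithms receive rational data. Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

### 1.1 Related work

**Flows with delay constraints.** Ben-Ameur and Ouorou [5] proved hardness results and gave convex relaxations for routing under conditional M/M/1 constraints. Hijazi, Bonami, Cornuéjols and Ouorou [17] derived disjunctive relaxations of perspective type. The authors of [4] compute the convex envelope of a single delay term and show that the resulting relaxation dominates that of [17]. They ask for further improved relaxations. These works use fixed capacities and given path sets. We address the question for the set $\mathcal H$, and we do not claim an approximation of DCMCF with fixed capacities.

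**Capacity assignment.** Kleinrock [18] found the optimal capacities for a fixed routing under a bound on the network-wide average delay. Choosing the routing as well leads to a concave minimization problem [11], an instance of buy-at-bulk network design [2]. A guarantee on the average does not bound the delay of each commodity.

**Network design with length bounds.** Replace each link by parallel copies of cost $w_eu$ and length $1/u$, for a geometric range of values $u$. DCH then becomes a Steiner forest problem with a length bound for each pair. Losing a factor $\alpha$ in cost and $\beta$ in length gives an $O(\alpha\beta)$-approximation of DCH, after multiplying the headroom by $O(\beta)$. Polylogarithmic factors for hop bounds were obtained in [16, 9]. Gholami and Hajiaghayi [12] recently reached $\alpha,\beta=O(\log|K|)$ for individual length bounds. This gives $O(\log^2|K|)$ for DCH, the best ratio we could derive from the literature.

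**Borrowed techniques.** Solving one problem per geometric level and then joining the levels follows the single-sink buy-at-bulk approach of Goel and Post [15]. Each of our levels is a version of multicommodity rent-or-buy [19] in which a guarantee is required for every pair. We use the Steiner forest algorithm of [14], the prize-collecting clustering of [3] and the region growing of [1]. Lemma 4.1 is a variant of the potential arguments developed for light spanners [8, 20], and we prove it in full.

### 1.2 Contributions and paper organization

Section 2 shows that DCH is NP-hard, and that it has no constant approximation with directed links or prescribed paths unless P = NP. Section 3 defines the term-wise and link-wise relaxations, and a compact linear version of the latter. Section 4 contains the main result: the link-wise relaxation can be rounded with a constant loss while meeting every delay bound. Section 5 shows that the worst-case gap of the term-wise relaxation is $\Theta(\log n)$. Section 6 treats DCCA for equal or metric prices. The proofs of four lemmas are in the Appendix.

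## 2 Complexity

**Proposition 2.1.** *DCH is strongly NP-hard, even with unit prices, a common source and a common delay bound.*

*Proof.* We reduce from exact cover by 4-element sets, on a universe of size $4q$. Join a source $s$ to one vertex per set, and join each set vertex to its four elements. Create one commodity from $s$ to each element, with delay bound 1.

Given an exact cover, put headroom 3 between $s$ and each chosen set, and $3/2$ between each chosen set and its elements. This is feasible and costs $9q$.

Conversely, let $h\in\mathcal H$. Take a tree of minimum-delay paths from $s$ to the elements, and let $n_e$ be the number of elements below link $e$. Summing the delay constraints gives $\sum_e n_e/h_e\le4q$. By the Cauchy–Schwarz inequality,
$$\sum_e h_e\ge\Big(\sum_e\sqrt{n_e}\Big)^2\Big/(4q).$$
The parent link of each element contributes at least 1 to $\sum_e\sqrt{n_e}$. The parent link of a set vertex with $\nu\in\{1,\dots,4\}$ children contributes at least $\sqrt\nu\ge\nu/2$, and the last inequality is strict unless $\nu=4$. Hence $\sum_e\sqrt{n_e}\ge6q$, and the cost is at least $9q$. Equality requires the set vertices of the tree to form an exact cover. ∎

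**Proposition 2.2.** *If links are directed, or if each commodity is restricted to a given list of paths, it is NP-hard to approximate DCH within $c\log|K|$, for some constant $c>0$.*

*Proof.* Build the same graph from a set cover instance, with one commodity of delay bound 1 per element. Direct the links away from $s$, or prescribe the two-link paths. Links at $s$ have price 1, and the others have price $1/|K|$.

A cover of size $q$ gives a solution of cost $2q+2\le4q$, with headroom 2 on the links used. Conversely, in any solution, the sets whose link to $s$ has headroom at least 1 form a cover. The claim follows from the logarithmic hardness of set cover [21]. ∎

Full-duplex networks with the same price in both directions do not suffer from this obstruction. Their optimum lies between the undirected optimum and twice that value, and an undirected solution can be installed in both directions.

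## 3 Relaxations of the delay constraints

### 3.1 The term-wise relaxation

The approach of [4] convexifies each delay term separately. For a single constraint (2), with no a priori bounds on $h_e$, it gives the following set.

**Proposition 3.1.** *In $\mathbb R_+\times[0,1]\times\mathbb R_+$, the convex hull of $\{(h,x,\delta):x\le h\delta\}$ is $\{(h,x,\delta):x^2\le h\delta\}$.*

*Proof.* The second set is convex and contains the first. Its points with $x=0$ lie in the first set. Its other points equal $x\,(h/x,1,\delta/x)+(1-x)(0,0,0)$, a convex combination of two points of the first set. ∎

The function $x^2/h$ is the piece $t_{\epsilon,\zeta}$ of the envelope in [4], in the limit $\epsilon,\zeta\to0$. The other pieces of that envelope use bounds supplied by fixed capacities.

Let $\mathcal R_{\rm term}$ be the set of $h\ge0$ for which (1) has a solution with $(x^k_e)^2\le h_e\delta^k_e$ for all $k$ and $e$. By Thomson's principle, this says that with conductances $h$, the effective resistance between $s^k$ and $t^k$ is at most $d^k$. Convex programs of this kind are studied in [13].

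### 3.2 The link-wise relaxation

The term-wise relaxation lets each commodity decompose $h_e$ in its own way. We require one decomposition for all of them. Let

$$S=\{(h,x,\delta)\in\mathbb R_+\times[0,1]^K\times\mathbb R_+^K:\ x^k\le h\delta^k\ \ \forall k\in K\}.$$

Let $\mathcal R_{\rm link}$ be the set of $h$ for which (1) has a solution with

$$\big(h_e,(x^k_e)_k,(\delta^k_e)_k\big)\in\operatorname{conv}S\qquad\forall e\in E.\tag{3}$$

Equivalently, this point is the expectation of a random vector $(H_e,(X^k_e)_k,(\Delta^k_e)_k)$ taking finitely many values in $S$. We call such random vectors, one per link, a *representation* of $h$. We have
$$\operatorname{conv}\mathcal H\subseteq\mathcal R_{\rm link}\subseteq\mathcal R_{\rm term},$$
and all three sets are closed under increasing coordinates.

### 3.3 A compact linear formulation

Let $U$ be the set of integer powers of two in $[1/d_{\max},\,2n/d_{\min}]$, where $d_{\min}$ and $d_{\max}$ are the extreme delay bounds. Let $\mathcal P$ be the set of $h$ for which the following system has a solution:

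$$
\begin{aligned}
&\textstyle\sum_{u\in U}\lambda_{e,u}\le1,\qquad \sum_{u\in U}u\,\lambda_{e,u}\le2h_e &&\forall e,\\
&0\le x^k_{e,u}\le\lambda_{e,u} &&\forall k,e,u,\\
&\textstyle\big(\sum_u x^k_{e,u}\big)_{e\in E}\in\mathcal X^k,\qquad \sum_{e,u}x^k_{e,u}/u\le2d^k &&\forall k.
\end{aligned}
$$

This is a disaggregated formulation in the style of [10]. It has polynomial size when $\mathcal X^k$ is written with flow variables.

**Proposition 3.2.** *We have $\mathcal H\subseteq\mathcal P$ and $4\mathcal P\subseteq\mathcal R_{\rm link}$. From a solution of the system, one can compute in polynomial time a representation of some $h'\le4h$.*

*Proof.* Let $h\in\mathcal H$ and fix one feasible path per commodity. On each used link, $h_e\ge1/d_{\max}$. Let $u_e$ be the smallest power of two that is at least $\min(h_e,n/d_{\min})$. Then $u_e\in U$, $u_e\le2h_e$ and $1/u_e\le1/h_e+d_{\min}/n$. Set $\lambda_{e,u_e}=1$, and set $x^k_{e,u_e}=1$ along the path of $k$. With all other variables zero, the system holds.

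Conversely, take a solution of the system. With probability $\lambda_{e,u}$, set $H_e=2u$, $X^k_e=x^k_{e,u}/\lambda_{e,u}$ and $\Delta^k_e=X^k_e/(2u)$. With the remaining probability, set all of them to zero. The expectations satisfy (1), and $\mathbb EH_e\le4h_e$. ∎

## 4 Rounding and performance guarantees

### 4.1 Lengths and speeds

Give link $e$ the *length* $\rho_e$, the power of two with $w_e\le\rho_e^2<4w_e$. Write $\rho(u,v)$ for the resulting distance in $G$, and $\rho(F)$ for the total length of a set $F$ of links. Components of $F$ are those of the graph $(V,F)$. Their diameters are measured with $\rho(\cdot,\cdot)$.

The *speed* of a link is $g_e=\rho_eh_e$. At speed $g_e$, the link has delay $\rho_e/g_e$ and costs at most $\rho_eg_e$. To install a *connection* of speed $g$ between $u$ and $v$, we raise the speeds along a shortest path to at least $g$. This costs at most $g\rho(u,v)$ and gives delay at most $\rho(u,v)/g$.

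The *price* of a walk is the sum of $w_e$ over its links. A path of length $\ell$ has price at most $\ell^2$. A *scale* is an integer power of two.

### 4.2 Intermediate results

The first lemma bounds the total size of shortcuts added at all scales, provided each shortcut is needed when it is added.

**Lemma 4.1.** *Let $F$ be a forest with positive edge lengths and total length $W$. For finitely many scales $r$, let $\Gamma_r$ be a graph without isolated vertices on a set $D_r$ of vertices of $F$. Let $\tau_r$ be the distance in the union of $F$ and the graphs $\Gamma_{r'}$ with $r'<r$, where edges of $\Gamma_{r'}$ have length $4r'$. Assume that:*

*(a) distinct vertices of $D_r$ are at $\tau_r$-distance at least $r$;*

*(b) adjacent vertices of $\Gamma_r$ are at $\tau_r$-distance more than $11r$;*

*(c) every vertex of $D_r$ lies in a component of $F$ of total length at least $r/3$.*

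*Then $\sum_r r|D_r|\le c_0W$, where $c_0=2^{16}$.*

The proof, in Appendix A.1, maintains a forest that stays close to $F$. Each shortcut is charged to a piece of this forest that it makes unnecessary.

**Lemma 4.2.** *Let $z\in[0,1]^E$ and $x^k\in\mathcal X^k$ for $k\in K$. Put*
$$Z=\sum_e\rho_ez_e,\qquad\eta^k=\sum_e\rho_e(x^k_e-z_e)^+.$$
*In polynomial time, one can find $F\subseteq E$ with $\rho(F)\le c_1Z$ and, for every $k$, vertices $\bar s^k,\bar t^k$ in a common component of $F$ such that*
$$\rho(s^k,\bar s^k)+\rho(\bar t^k,t^k)\le c_1\eta^k.$$
*Here $c_1=416c_0$.*

The proof, in Appendix A.2, connects a selected subset of the commodities. Lemma 4.1 shows that their deficits $\eta^k$ can be absorbed.

From now on, fix an integer $\theta\ge4$ and put $R=1+\log_\theta n$. Only Section 6 needs a value other than $\theta=4$.

**Lemma 4.3.** *Let $\Gamma$ be a graph on $D\subseteq V$ whose edges join vertices at distance at most $4r$. In polynomial time, one can install connections of total cost at most $8\theta r|D|$ so that the ends of every edge of $\Gamma$ are joined by a walk of delay at most $16r$. This walk consists of at most $2R$ connections, each of length at most $4r$.*

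The proof, in Appendix A.3, grows trees whose layers increase geometrically in size. Their few inner connections can then be made fast at little cost.

**Lemma 4.4.** *Given $F\subseteq E$, one can compute in polynomial time speeds of total cost $O(\theta)\rho(F)$ with the following property. Let $u,v$ be vertices whose components in $F$ both have diameter at least $\rho(u,v)/3$. Then one can find a $u$–$v$ walk of delay at most $132\rho(u,v)$, length $O(R)\rho(u,v)$ and price $O(R)\rho(u,v)^2$.*

The proof, in Appendix A.4, combines Lemmas 4.1 and 4.3.

### 4.3 The rounding theorem

**Theorem 4.1.** *Let $w>0$ and $h\in\mathcal R_{\rm link}$. There is $\bar h\in\mathcal H$ with $w\cdot\bar h\le O(\theta)\,w\cdot h$. Under $\bar h$, each commodity $k$ has a feasible path of length $O(R)\rho(s^k,t^k)$ and price $O(R)\rho(s^k,t^k)^2$. Given a rational representation of $h$, the vector $\bar h$ and these paths can be computed in deterministic polynomial time.*

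*Proof.* **Levels.** Fix a representation, and let $x^k_e=\mathbb EX^k_e$. Choose integers $j_0<j_1$ such that all positive values of all $\rho_eH_e$ lie in $[2^{j_0},2^{j_1})$. For $j_0\le j\le j_1$, put

$$z^j_e=\Pr[\rho_eH_e\ge2^j],\qquad Z_j=\sum_e\rho_ez^j_e,\qquad\eta^k_j=\sum_e\rho_e(x^k_e-z^j_e)^+.$$

Summing a geometric series gives

$$\sum_j2^jZ_j\le2\sum_e\rho_e^2h_e\le8\,w\cdot h.\tag{4}$$

Since $X^k_e\le1$, we have $(x^k_e-z^j_e)^+\le\mathbb E\big[X^k_e\mathbf 1\{\rho_eH_e<2^j\}\big]$. Moreover, $X^k_e=0$ when $H_e=0$, and $X^k_e/H_e\le\Delta^k_e$ otherwise. Hence $\eta^k_{j_0}=0$ and

$$\sum_j2^{-j}\eta^k_j\le2\sum_e\mathbb E\Delta^k_e\le2d^k.\tag{5}$$

The numbers $\eta^k_j$ are nondecreasing in $j$, and $\eta^k_{j_1}=\sum_e\rho_ex^k_e\ge\rho(s^k,t^k)$.

**Construction.** For each $j$, apply Lemma 4.2 to $z^j$ and call the result $F_j$. Apply Lemma 4.4 to $\hat F_j=\bigcup_{j'\ge j}F_{j'}$, and multiply the speeds obtained by $2^j$. We call this the level-$j$ network. Give each link its largest speed over all levels. By (4), the cost is at most

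$$O(\theta)\sum_j2^j\sum_{j'\ge j}Z_{j'}\le O(\theta)\sum_{j'}2^{j'}Z_{j'}\le O(\theta)\,w\cdot h.$$

**Routes.** Fix a commodity, drop the index $k$, and put $L=\rho(s,t)$. Let $s_j,t_j$ be the vertices supplied by Lemma 4.2 at level $j$. In particular, $s_{j_0}=s$ and $t_{j_0}=t$. Let $J$ be the largest level with $c_1\eta_J\le L/2$. Then $j_0\le J<j_1$.

Define a sequence of levels starting at $j_0$ and ending at $J$. The successor $i'$ of a level $i<J$ is the largest $j\le J$ with $\eta_j\le2\eta_{i+1}$, so $i'>i$. The route follows the vertices $s_i$ up this sequence, goes from $s_J$ to $t_J$, and follows the vertices $t_i$ down. The two hops $s_i\to s_{i'}$ and $t_{i'}\to t_i$ use the level-$i$ network. The middle hop uses the level-$J$ network.

By the triangle inequality,

$$\rho(s_i,s_{i'})+\rho(t_{i'},t_i)\le c_1(\eta_i+\eta_{i'})\le\min\{3c_1\eta_{i+1},\,L\},$$

$$\rho(s_J,t_J)\le\tfrac32L<3c_1\eta_{J+1}.$$

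For $j\le J$ we have $\rho(s_j,t_j)\ge L/2$. So the component containing $s_j$ and $t_j$ has diameter at least $L/2$ in every $\hat F_i$ with $i\le j$. Every hop spans a distance of at most $3L/2$, so Lemma 4.4 applies to all of them. By (5), the delay of the route is at most

$$132\cdot3c_1\sum_{j<j_1}2^{-j}\eta_{j+1}\le1584\,c_1d.$$

Multiplying all speeds by $1584c_1$ therefore gives a vector $\bar h\in\mathcal H$ of the required cost.

Finally, $\eta_{i'+1}>2\eta_{i+1}$ whenever $i'<J$. The distances spanned by the hops thus sum to at most $6c_1\eta_J+\frac32L\le5L$. By Lemma 4.4, the route has length $O(R)L$ and price $O(R)L^2$. Removing cycles increases none of these quantities. The numbers of levels and scales are polynomial in the input size. ∎

**Theorem 4.2.** *There is an absolute constant $C$ such that the following hold for every undirected network in which all paths are allowed.*

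*(i) DCH has a deterministic polynomial-time $4C$-approximation algorithm.*

*(ii) $C\,\mathcal R_{\rm link}\subseteq\overline{\operatorname{conv}}\,\mathcal H$ and $4C\,\mathcal P\subseteq\overline{\operatorname{conv}}\,\mathcal H\subseteq\mathcal P$.*

*(iii) Fix prices $w>0$ and a finitely supported distribution on headroom vectors. Some single vector costs at most $C$ times the expected cost, and gives every pair of vertices a minimum delay no larger than its expected minimum delay.*

*Proof.* Let $C$ be the cost factor of Theorem 4.1 for $\theta=4$.

(i) Minimize $w\cdot h$ over $\mathcal P$. Then apply Proposition 3.2 and Theorem 4.1.

(ii) Suppose that $h\in\mathcal R_{\rm link}$ and $Ch\notin\overline{\operatorname{conv}}\,\mathcal H$. Then some $w$ satisfies $C\,w\cdot h<\inf_{h'\in\mathcal H}w\cdot h'$. We have $w\ge0$, because $\mathcal H$ is closed under increasing coordinates. Increasing all coordinates of $w$ slightly preserves the strict inequality, which contradicts Theorem 4.1. The statement on $\mathcal P$ follows from Proposition 3.2.

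(iii) Create a commodity for each pair with finite expected minimum delay, and use that expectation as its bound. The random vector and its minimum-delay paths form a representation of the expected vector. Apply Theorem 4.1. ∎

## 5 The gap of the term-wise relaxation

**Theorem 5.1.** *The largest ratio between the DCH optimum and $\min\{w\cdot h:h\in\mathcal R_{\rm term}\}$, over undirected instances with at most $n$ vertices, is $\Theta(\log n)$.*

*Proof.* **Upper bound.** Let $(h,x,\delta)$ be feasible for the term-wise relaxation. Put $\tilde x^k_e=\min(1,2x^k_e)$ if $x^k_e\ge1/(2m)$, and $\tilde x^k_e=0$ otherwise. The discarded entries contribute less than $1/2$ to any cut, so $\tilde x^k\in\mathcal X^k$.

Let $q=\lceil\log_22m\rceil$, and let $\xi$ be uniform on $(0,1]$. Let $i$ be the largest integer in $\{0,\dots,q\}$ with $\xi\le2^{-i}$. Set

$$H_e=8\cdot2^ih_e,\qquad X^k_e=\mathbf 1\{\xi\le\tilde x^k_e\},\qquad\Delta^k_e=X^k_e/H_e,$$

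with $0/0=0$. When $X^k_e=1$, we have $h_e>0$ and $2^i\ge1/(2\tilde x^k_e)$. Thus $\mathbb E\Delta^k_e$ is zero or at most $(\tilde x^k_e)^2/(4h_e)\le\delta^k_e$. Also $\mathbb EH_e=(4q+8)h_e$. Hence $(4q+8)h\in\mathcal R_{\rm link}$, and Theorem 4.1 gives the upper bound.

**Lower bound.** Take the $N\times N$ torus with unit prices, where $N\ge64$ is a power of two. Create a commodity of delay bound 1 from each vertex to its antipode. With unit conductances, all effective resistances are $O(\log N)$ [7]. So a constant vector of total cost $O(N^2\log N)$ lies in $\mathcal R_{\rm term}$.

Now let $h\in\mathcal H$ have cost $B$, and fix a feasible path $p_v$ from each vertex $v$ to its antipode. Call a link *$j$-fast* if $h_e\ge2^j$. Let $Z_j$ be the number of $j$-fast links, and let $\eta_j(v)$ be the number of other links on $p_v$. As in (4) and (5),
$$\sum_j2^jZ_j\le2B,\qquad\sum_j2^{-j}\eta_j(v)\le2.$$

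Let $\mathcal J=\{j:32B/N^2\le2^j\le B/N\}$ and $Z'_j=Z_j+N$. Then $|\mathcal J|\ge\log_2N-5$ and $\sum_{j\in\mathcal J}2^jZ'_j\le4B$. For $j\in\mathcal J$ we have $Z'_j\le N^2/16$. Let $L$ be the largest power of two not exceeding $N^2/(16Z'_j)$, so that $1\le L\le N/16$.

Consider the $N^2/(4L^2)$ vertices $v$ of one coset of $(2L\mathbb Z)^2$. The initial $L$-link segments of their paths $p_v$ are link-disjoint. At most $2Z_j/L\le N^2/(8L^2)$ of these segments have more than $L/2$ links that are $j$-fast. So at least half of the coset has $\eta_j(v)\ge L/2$. The average of $\eta_j(v)$ over all vertices is therefore at least $L/4\ge N^2/(128Z'_j)$. By the Cauchy–Schwarz inequality,

$$2\ge\frac{N^2}{128}\sum_{j\in\mathcal J}\frac1{2^jZ'_j}\ge\frac{N^2|\mathcal J|^2}{512B}.$$

Hence $B=\Omega(N^2\log^2N)$. ∎

## 6 Performance guarantees for the total capacity cost

We say that prices are *metric* if $G$ is complete and $w$ satisfies the triangle inequality. This is the case when any two sites can be linked at a tariff proportional to their distance.

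**Theorem 6.1.** *If the prices are equal or metric, DCCA has a deterministic polynomial-time $O(\log n/\log\log n)$-approximation. The ratio is an absolute constant for planar graphs with equal prices. For metric prices, there is also a ratio that depends only on the doubling dimension. Each commodity is routed on a single path.*

*Proof.* Let $\Lambda=\sum_kb^k\operatorname{dist}_w(s^k,t^k)$, and let $\Phi$ be the DCH optimum. Every solution has cost $w\cdot y+w\cdot(c-y)\ge\Lambda+\Phi$.

Minimize $w\cdot h$ over $\mathcal P$, then apply Proposition 3.2 and Theorem 4.1. Route each commodity on the path obtained, and set $c=y+\bar h$.

With equal prices, normalized to 1, the price of a path equals its length. With metric prices, $\rho(s^k,t^k)^2\le4\operatorname{dist}_w(s^k,t^k)$. In both cases the path of $k$ has price $O(R)\operatorname{dist}_w(s^k,t^k)$. Therefore

$$w\cdot c\le O(R)\,\Lambda+O(\theta)\,\Phi.$$

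Taking $\theta=\max(4,\lceil\sqrt{\log n}\,\rceil)$ proves the first claim.

The factor $R$ comes only from Lemma 4.3, which Appendix A.4 applies to sets $D$ with pairwise distances at least $r$. For metric prices, $\sqrt{w_{uv}}\le\rho(u,v)\le2\sqrt{w_{uv}}$. Thus the vertices of $D$ are $r^2/4$-separated in the metric $w$, and neighbours in $\Gamma$ are within $16r^2$. The degree of $\Gamma$ is then bounded in terms of the doubling dimension. Installing every edge of $\Gamma$ at speed 1 replaces Lemma 4.3, with $R=1$.

For an unweighted planar graph, one can compute in polynomial time clusters of radius $O(r)$ such that every ball of radius $4r$ lies in a cluster and every vertex lies in $O(1)$ clusters [6]. In each cluster, join the vertices of $D$ by a star of connections of speed 1. This costs $O(r|D|)$ and serves each edge of $\Gamma$ by at most two connections of length $O(r)$. It again replaces Lemma 4.3, with $R=1$ and other absolute constants. ∎

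## 7 Conclusion

In undirected networks with unrestricted paths, the convex hull of the feasible headroom vectors is determined link by link, up to a constant factor. Treating all commodities of a link together is what removes the logarithmic gap of the term-wise envelope. The rounding meets every individual delay bound and gives a constant-factor approximation for DCH.

Several questions remain open. Our constants are very large, and we have not tested the linear relaxation numerically. Its true gap may be much smaller. For DCCA, our guarantees require equal or metric prices, and we do not know whether a constant ratio is possible in general graphs. Propagation delays and upper bounds on capacities also lie outside our analysis, since both prevent the final rescaling of the speeds.

## Appendix A. Proofs of the intermediate results

### A.1 Proof of Lemma 4.1

Let $\kappa_r$ be the number of components of $F$ of length at least $r/3$. A component of length $\ell$ is counted only at scales $r\le3\ell$, so $\sum_rr\kappa_r\le6W$.

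Split the scales into seven classes according to $\log_2r$ modulo 7. Fix one class and process its scales in increasing order. Consecutive scales differ by a factor of at least 128.

We regard edges as line segments. We maintain a metric graph $\Sigma$ and a forest $T\subseteq\Sigma$ made of finitely many closed segments and points. Both start as $F$. At the start of scale $r$, two invariants hold.

- **(I1)** Between vertices of $F$, the distance in $\Sigma$ is at least $\tau_r$.
- **(I2)** Each component $A$ of $F$ is assigned a component $T(A)$ of $T$, and every vertex of $A$ is within $\Sigma$-distance $r/8$ of $T(A)$.

**Trimming.** Replace each component of $T$ by a minimal closed subtree that is within tree distance $r/8$ of all its points. Let $\ell$ be the total number of leaves of the resulting components that are not single points. By minimality, a path of length $r/8$ has been removed beyond each such leaf. These paths are disjoint, so $T$ loses length at least $r\ell/8$.

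For $u\in D_r$ lying in the component $A$ of $F$, choose a point $p(u)$ of the trimmed $T(A)$ within $\Sigma$-distance $r/4$ of $u$. By (a) and (I1), these points are pairwise at distance at least $r/2$, in $\Sigma$ and hence along $T$. By (c), they lie in at most $\kappa_r$ components of $T$.

**Selection.** The components of $T$ that are not points split into at most $2\ell$ paths whose interior points have degree 2. Call $u$ *deep* if $p(u)$ lies on such a path, more than $10r$ from both ends along the path. At most 21 points $p(u)$ lie within $10r$ of a given end of a given path. At most $\kappa_r$ lie in single-point components. So at most $84\ell+\kappa_r$ vertices of $D_r$ are not deep.

For deep $u$, let $I_u$ be the closed segment of length $20r$ centred at $p(u)$. Scanning each path from one end, we keep at least a fraction $1/41$ of the deep vertices so that their segments are pairwise disjoint.

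For each kept $u$, choose a neighbour $u'$ in $\Gamma_r$. By (b) and (I1), the distance from $p(u)$ to $p(u')$ exceeds $11r-r/2$. Hence $p(u')\notin I_u$. Draw an arc from $u$ to the kept vertex $v$ if $p(u')\in I_v$. This digraph has no loops and has out-degrees at most 1, so it is 3-colourable. Let $M$ be a largest colour class. Then $p(u')\notin I_v$ for all $u,v\in M$, and

$$|D_r|\le\kappa_r+84\ell+123|M|.\tag{6}$$

**Exchange.** Add the edges of $\Gamma_r$ to $\Sigma$, with length $4r$. Then, for each $u\in M$ in turn, add to both $\Sigma$ and $T$ a new segment of length $5r$ between $p(u)$ and $p(u')$. There are two cases.

- The two points were in different components of $T$. The segment merges them, and the length of $T$ grows by $5r$. This happens at most $\kappa_r$ times.
- They were in the same component. No earlier exchange has touched $I_u$, so the tree path from $p(u)$ to $p(u')$ starts with one half of $I_u$. Delete the interior of this half from $T$. The component remains a tree, and its length drops by $10r-5r=5r$.

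**Invariants.** The points $p(u)$ and $p(u')$ are already joined through the edge $uu'$ by a route of length at most $4r+r/2$. The new segments therefore shorten no distance, and (I1) is preserved. Each point deleted in an exchange is within $10r$ of a point $p(u)$ that stays in its component. So the distances in (I2) are now at most $r/4+10r<128r/8$, and (I2) holds at the next scale.

**Accounting.** Let $\beta_r$ be the net decrease in the length of $T$ at scale $r$. Then
$$\beta_r\ge r\ell/8+5r|M|-10r\kappa_r.$$
With (6), this gives $r|D_r|\le672\beta_r+6721\,r\kappa_r$. Within one class, the $\beta_r$ sum to at most $W$. Summing over the seven classes,

$$\sum_rr|D_r|\le7\cdot672\,W+6721\cdot6\,W\le c_0W.\qquad∎$$

### A.2 Proof of Lemma 4.2

We use two published results. Both concern undirected graphs with nonnegative lengths, and both algorithms are deterministic and polynomial.

- **Steiner forest [14].** Given vertex pairs, one can find a forest connecting each pair with the following property. Its length is at most $2\sum_e\rho_ev_e$ for every $v\ge0$ that gives capacity at least 1 to each cut separating a pair.
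- **Prize-collecting clustering [3, Section 3].** Given vertex potentials $\phi\ge0$, one can find a forest $F'$ of length at most $2\sum_v\phi_v$ with the following property. For every connected subgraph $P$, there is a vertex set $Q$ whose total potential is at most the length of $P$, such that all vertices of $P$ outside $Q$ lie in one component of $F'$.

**Selecting commodities.** Put $\varepsilon=1/(8c_0)$. If $\eta^k>0$, assign to $k$ the scale $r$ with $\varepsilon r/2<\eta^k\le\varepsilon r$. Start with $Y=\{k:\eta^k=0\}$, and process the scales in increasing order.

At scale $r$, let $\sigma_r$ be the distance in $G$ after adding the edges of all earlier graphs $\Gamma_{r'}$ with length zero. Call a commodity of scale $r$ *open* if $\sigma_r(s^k,t^k)>13r$. Let $D_r$ be a maximal set of terminals of open commodities with pairwise $\sigma_r$-distances at least $r$. Map each terminal $v$ of an open commodity to $\pi(v)\in D_r$ with $\sigma_r(v,\pi(v))<r$, taking $\pi(v)=v$ on $D_r$.

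Each open commodity defines an edge $\pi(s^k)\pi(t^k)$, whose ends are at $\sigma_r$-distance more than $11r$. These edges cover $D_r$. Let $\Gamma_r$ be a maximal spanning forest of them. For each edge of $\Gamma_r$, add to $Y$ a commodity defining it. For each vertex of $D_r$, add to $Y$ an open commodity having it as a terminal. At most $2|D_r|$ commodities are added.

**Connecting them.** Let $F_0$ be the Steiner forest of [14] for $Y$, and let $W=\rho(F_0)$. Lemma 4.1 applies to $F_0$ and the graphs $\Gamma_r$. Indeed, $\tau_r\ge\sigma_r$ gives (a) and (b). Each vertex of $D_r$ is connected in $F_0$ to a vertex at distance more than $13r$, which gives (c).

The vector $z+\sum_{k\in Y}(x^k-z)^+$ dominates $x^k$ for every $k\in Y$. Therefore

$$W\le2Z+2\sum_{k\in Y}\eta^k\le2Z+4\varepsilon\sum_rr|D_r|\le2Z+W/2,$$

and $W\le4Z$.

For each edge of each $\Gamma_r$, with defining commodity $k\in Y$, take $\sigma_r$-shortest paths from $s^k$ to $\pi(s^k)$ and from $t^k$ to $\pi(t^k)$. Add their links in $G$ to $F_0$, and call the final set $F_1$. Then

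$$\rho(F_1)\le W+2\sum_rr|D_r|\le4(1+2c_0)Z.$$

By induction on $r$, the ends of every edge of $\Gamma_r$ are connected in $F_1$.

Let $G'$ be obtained from $G$ by contracting the components of $F_1$. In $G'$, the terminals of an open commodity of scale $r$ are within distance $2r$. Those of any other commodity of scale $r$ are within $13r$. Those of a commodity with $\eta^k=0$ coincide. In every case the distance is at most $26\eta^k/\varepsilon=208c_0\eta^k$.

**Merging components.** Give each vertex of $G'$ a potential equal to the total length of the corresponding component. Let $F$ be the union of $F_1$ and the forest $F'$ of [3]. Then $\rho(F)\le3\rho(F_1)\le c_1Z$.

Fix $k$. Let $P$ be a shortest path between its terminals in $G'$, of length $\lambda\le208c_0\eta^k$, and let $Q$ be the associated vertex set. Crossing a contracted component inside $G$ takes length at most its potential.

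If all vertices of $P$ lie in $Q$, then $\rho(s^k,t^k)\le2\lambda$, and we take $\bar s^k=\bar t^k=s^k$. Otherwise, let $\bar s^k$ be the vertex at which $P$ enters its first component outside $Q$. Let $\bar t^k$ be the vertex at which it leaves the last one. Here $P$ is understood to begin at $s^k$ and end at $t^k$. These two vertices lie in one component of $F$, and

$$\rho(s^k,\bar s^k)+\rho(\bar t^k,t^k)\le2\lambda\le c_1\eta^k.\qquad∎$$

### A.3 Proof of Lemma 4.3

Choose a vertex of $\Gamma$, and let $B_i$ be the set of vertices within $i$ edges of it. Let $a\ge0$ be the first index with $|B_{a+1}|\le\theta|B_a|$. Then $a\le\log_\theta n$, and $|B_i|\le\theta^{i-a}|B_a|$ for all $i\le a+1$.

Take a breadth-first tree of $B_{a+1}$. Install each tree edge between depths $i-1$ and $i$ as a connection of speed $2^{a+1-i}$. The cost is at most

$$4r\sum_{i=1}^{a+1}2^{a+1-i}\theta^{i-a}|B_a|\le4r\theta|B_a|\sum_{l\ge0}(2/\theta)^l\le8\theta r|B_a|.$$

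Every vertex of $B_{a+1}$ reaches the root through at most $R$ connections, with delay at most $4r\sum_{l\ge0}2^{-l}=8r$.

Delete $B_a$ and repeat in the remaining graph. The deleted sets partition $D$, which gives the cost bound. For any edge of $\Gamma$, consider the first round in which one of its ends is deleted. Both ends then lie in $B_{a+1}$, so they are joined through the root. ∎

### A.4 Proof of Lemma 4.4

Replace $F$ by a forest with the same components, and give its links speed 1. Let $V_r$ be the set of vertices whose component has diameter at least $r/3$. This set is empty for large $r$.

Going down to the scale $r_0=\min_e\rho_e/2$, choose nested sets $N_r\supseteq N_{2r}$, where $N_r$ is a maximal subset of $V_r$ with pairwise distances at least $r$. Every vertex of $V_r$ is at distance less than $r$ from $N_r$, and $N_{r_0}=V_{r_0}$.

Now process the scales upwards, with $\tau_r$ defined as in Lemma 4.1. The edges of $\Gamma_r$ are the pairs $u,v\in N_r$ with $\rho(u,v)\le4r$ and $\tau_r(u,v)>11r$. Let $D_r$ be the set of their ends. Since $\tau_r\ge\rho$, condition (a) holds. Conditions (b) and (c) hold by construction. Hence $\sum_rr|D_r|\le c_0\rho(F)$.

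Apply Lemma 4.3 to each $\Gamma_r$. The total cost, including the forest, is at most $(1+8\theta c_0)\rho(F)$.

Let $\tau$ be the distance after all the $\Gamma_r$ have been added. Any two vertices of $N_r$ within distance $4r$ are at $\tau$-distance at most $11r$.

Let $u\ne v$ be as in the statement, and choose the scale $r$ with $r<\rho(u,v)\le2r$. Both vertices lie in $V_{r'}$ for $r_0\le r'\le r$. Let $u_{r'}$ and $v_{r'}$ be nearest vertices to them in $N_{r'}$, so that $u_{r_0}=u$ and $v_{r_0}=v$. For $r'<r$, the vertices $u_{r'}$ and $u_{2r'}$ both lie in $N_{r'}$ and are within distance $3r'$. The same holds for $v$. Moreover, $\rho(u_r,v_r)\le4r$. Therefore

$$\tau(u,v)\le11r+22\sum_{r'<r}r'\le33\rho(u,v).$$

Take a $\tau$-shortest path, with edge lengths $\ell_1,\ell_2,\dots$. Each of its edges is a link of $F$ or is realized by the walk of Lemma 4.3. In both cases, the $i$-th edge becomes a walk of delay at most $4\ell_i$, length at most $2R\ell_i$ and price at most $2R\ell_i^2$. The three bounds follow from $\sum_i\ell_i\le33\rho(u,v)$. ∎
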